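\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{obs}[thm]{Observation}
\newtheorem{definition}{Definition}

\newcommand{\PAR}{\mathsf{PAR}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\SPA}{\textnormal{\textsc{2nd-Price Auction}}$_k$}
\newcommand{\MP}{\textnormal{\textsc{The Millionaires Problem}}$_k$}
\newcommand{\BBA}{\textnormal{\textsc{Bisection Auction}}$_g$}
\newcommand{\BP}{\textnormal{\textsc{Bisection Protocol}}}

\begin{document}

\title{Approximate Privacy:\\ Bisection Auctions without Recurrences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bidders in an online auction would like to disclose no more than is needed to
determine the winner and the price. Feigenbaum, Jaggard, and Schapira
introduced the \emph{privacy-approximation ratio} to measure how far a
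protocol falls short of this goal. Their main theorem gives the exact
average-case ratio of every bounded-bisection protocol for the $2^{nd}$-price
auction with two independent, uniformly distributed $k$-bit bids. Their proof
solves a pair of coupled recurrences.

We give a short proof that uses no recurrence or induction and evaluates no
series. Apart from one boundary case, the number of transcripts that lead to
an outcome is one more than the number of zeros among the bisected bits of the
price, and the theorem follows by taking expectations. In the same setting,
this way of counting also yields the exact subjective ratios of these auctions
and of the bisection protocol for the millionaires problem.
\end{abstract}

\section{Introduction}

An auction that is run over a network leaves a record, and that record may say
much more about the bidders than the outcome does. In a $2^{nd}$-price Vickrey
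auction~\cite{Vic61}, for instance, the seller has no need to learn the winning
bid. The ascending English auction keeps it hidden, but Brandt and
Sandholm~\cite{BS} showed that such perfect privacy requires communication that
is exponential in the length of the bids. The bisection auction~\cite{GHMV07}
needs only linear communication, but it leaks part of the winning bid.

Feigenbaum, Jaggard, and Schapira~\cite{FJS} quantified this leakage with the
\emph{privacy-approximation ratio} (PAR). This is the factor by which the set
of possible inputs shrinks when an observer sees the whole transcript and not
just the outcome. Their central result is an exact formula for the average PAR
of the two-bidder \emph{bounded-bisection auctions} under the uniform
distribution. These protocols interpolate between the English and bisection
auctions. From the formula, they derive a tradeoff between privacy and
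communication, as well as their linear bounds for both the auction and Yao's
millionaires problem~\cite{Yao82}. Our purpose is to give a simpler proof of it.

\subsection{Our Approach}

Suppose that two bidders have values in $\{0,\ldots,7\}$ and that bidder $1$,
who wins ties, gets the item for a price of $2$. The outcome shows only that
his value lies in $\{2,\ldots,7\}$. In the bisection auction, he announces his
bits until one of them differs from the corresponding bit of the price, which
is $010$ in binary. Because he is the winner, this can happen only where the
price has a $0$. There are thus three possible transcripts. He departs from the
price at the first bit (values $4,\ldots,7$), at the third bit (value $3$), or
never (value $2$). The average PAR, given this outcome, is
\[
\tfrac46\cdot\tfrac64+\tfrac16\cdot\tfrac61+\tfrac16\cdot\tfrac61=3,
\]
which is just the number of transcripts.

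The problem is therefore to find the expected number of zeros in the price.
This is easy: The price has a $0$ in the first position at which the bids
differ, and each of its other bits is a fair coin.

\subsection{Our Findings}

For two independent, uniform $k$-bit bids and any number $g$ of bisections with
$0\le g\le k$, we show that the average-case objective PAR of the
bounded-bisection auction is
\[
1+\frac g2+\frac{(1-2^{-g})(1-2^{g-k})}{2}.
\]
This is Theorem~5.8 of~\cite{FJS}, with all of its lower-order terms. A
symmetry argument then gives the two subjective formulas (Theorems~5.11
and~5.12 there).

For the millionaires problem, counting bits in the same way shows that the
bisection protocol has average-case subjective PAR $\frac k2+1$ under the
uniform distribution. We also shorten the proof that every deterministic
protocol for that problem has worst-case subjective PAR at least $2^{k/2}$.
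All of these statements are due to~\cite{FJS}. Our contribution is the proofs,
which assume no result from that paper.

\subsection{Related Work: Computing Average-Case PARs}

\subsubsection{Recursive Tilings}

The proof in~\cite{FJS} divides the input matrix into quadrants and follows two
doubly indexed quantities: the number of tiles and the total amount by which
the regions containing those tiles fall short of size $2^k$. It derives a
recurrence for each, solves the first, substitutes the solution into the
second, solves that, and combines the two closed forms. The subjective
formulas take five more recurrences. We know of no other derivation of these
exact formulas. Here, the single identity~(\ref{eq:count}) replaces all seven
recurrences.

\subsubsection{Counting the Pieces of a Region}

Our first step, Obs.~\ref{obs:count}, is not new. Feigenbaum \emph{et
al.}\ already group the terms of the average by tile. Comi, DasGupta, Schapira,
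and Srinivasan~\cite[proof of Thm.~1]{CDSS} group them by region, as we do, and
obtain upper bounds by limiting the number of pieces into which a region is
cut. Ada, Chattopadhyay, Cook, Fontes, Kouck\'y, and Pitassi~\cite{ACCFKP} also
count these pieces in proving asymptotically tight tradeoffs between privacy
and communication for Vickrey auctions. From that point of view, an $O(1+g)$
bound is immediate, because each round of bisection adds at most one piece to a
region. What we add is that the exact number of pieces can be read off the bits
of the price and then averaged one bit at a time.

\subsection{Paper Outline}

Section~\ref{sec:model} recalls the definitions. We prove the main theorem and
its subjective counterparts in Section~\ref{sec:auction} and treat the
millionaires problem in Section~\ref{sec:mp}. Section~\ref{sec:disc} discusses
the scope of the argument.

\section{Privacy-Approximation Ratios}\label{sec:model}

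\subsection{Two-Party Communication Model}

Fix $k\ge1$. Party $i\in\{1,2\}$ holds a value $x_i\in\{0,\ldots,2^k-1\}$,
whose bits we number $1,\ldots,k$, starting with the most significant. The
parties compute a function $f$ of $x=(x_1,x_2)$ with a deterministic protocol
$P$. The \emph{transcript} is the sequence of messages sent, and it ends with
the value of $f$.

\begin{definition}[Regions, tiles]
The \emph{ideal region} $R^I(x)$ is the set of inputs with the same output as
$x$. The \emph{tile} $R^P(x)$ is the set of inputs with the same transcript as
$x$. We write $R^I_i(x)$ and $R^P_i(x)$ for the subsets of these in which party
$i$ has value $x_i$.
\end{definition}

Each ideal region is a disjoint union of tiles. Each tile is a rectangle,
\emph{i.e.}, a Cartesian product of two sets of values~\cite{KN97}; we need
this standard fact only for Thm.~\ref{thm:worst}.

\subsection{Worst-Case and Average-Case PARs}

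Throughout, probabilities and expectations refer to a uniformly distributed
pair $x$, and $\one[\cdot]$ denotes the indicator of an event.

\begin{definition}[PARs~\cite{FJS}]
The \emph{average-case objective PAR} of $P$ and its \emph{average-case PAR
with respect to $i$} are
\[
\PAR=\E\left[\frac{|R^I(x)|}{|R^P(x)|}\right]
\qquad\text{and}\qquad
\PAR^i=\E\left[\frac{|R^I_i(x)|}{|R^P_i(x)|}\right].
\]
Its \emph{average-case subjective PAR} is $\max(\PAR^1,\PAR^2)$. Its
\emph{worst-case subjective PAR} is the maximum of $|R^I_i(x)|/|R^P_i(x)|$
over all $i$ and $x$.
\end{definition}

Let $t(x)$ and $t_i(x)$ be the numbers of different transcripts that occur on
$R^I(x)$ and on $R^I_i(x)$, respectively.

\begin{obs}[PARs count transcripts; cf.~\cite{ACCFKP,CDSS}]\label{obs:count}
Under the uniform distribution, $\PAR=\E[t]$ and $\PAR^i=\E[t_i]$.
\end{obs}

\begin{proof}
Condition on $x$ lying in an ideal region $R$. A tile $T\subseteq R$ has
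probability $|T|/|R|$ and ratio $|R|/|T|$, so it contributes exactly $1$ to the
conditional expectation. For $\PAR^i$, condition on $x_i$ as well.
\end{proof}

\section{$2^{nd}$-Price Auctions: Exact PARs}\label{sec:auction}

\subsection{Problem Specification}

\begin{definition}[\SPA]\mbox{}\\
\underline{Input:} Bids $x_1,x_2\in\{0,\ldots,2^k-1\}$.\\
\underline{Output:} The winner $w$, which is $1$ if $x_1\ge x_2$ and $2$
otherwise, and the price $p=\min(x_1,x_2)$.
\end{definition}

Let $g=g(k)$ be an integer with $0\le g\le k$. In round $j=1,\ldots,g$ of the
bounded-bisection auction \BBA, both bidders announce their $j$th bits. As soon
as these differ, the rounds stop. The bidder who announced $0$ loses, and he
alone goes on to announce his remaining bits.

If the first $g$ bits agree, the bidders hold an English auction on the
$2^{k-g}$ values with that prefix. For each such value in increasing order,
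bidder $2$ and then bidder $1$ is asked whether it is his bid, and the first to
say yes loses.\footnote{The informal description in~\cite{FJS} questions bidder
$1$ first. The order used here is the one that agrees with the tie-breaking
rule and the tile counts of that paper.} All that we use about this phase is
that its messages are determined by $w$ and $p$. The cases $g=0$ and $g=k$ are
the English auction and the bisection auction.

\subsection{Objective Privacy PARs}

\begin{thm}[The average-case objective PAR of the bounded-bisection auction]
\label{thm:main}
For $0\le g\le k$ and the uniform distribution, \BBA{} has
\[
\PAR=\frac{g+3}{2}-\frac{2^g}{2^{k+1}}+\frac1{2^{k+1}}-\frac1{2^{g+1}}.
\]
\end{thm}

\begin{proof}
Let $d$ be the first position at which the bids differ, with $d=k+1$ if they
are equal. Let $z$ be the number of zeros among the first $g$ bits of $p$.

\emph{Counting.} Fix an outcome $(w,p)$, so that only the winning bid varies.
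If $d\le g$, the loser sends the bits of $p$, and the winner sends the first
$d-1$ of them followed by a $1$. If $d>g$, both send the first $g$ bits of $p$,
and the outcome determines the remaining messages. So there is exactly one
transcript for each attainable value $d\le g$, and one more if $d>g$ is
attainable.

The winning bid can first differ from $p$ at position $j$ if and only if bit
$j$ of $p$ is $0$. It can share the first $g$ bits of $p$ unless it must exceed
$p$ strictly and $p$ is the largest value with that prefix. This exception is
the event
\[
B=\{\text{bidder $2$ wins, and the last $k-g$ bits of $x_1$ are all $1$}\}.
\]
Therefore,
\begin{equation}\label{eq:count}
t=1+z-\one[B].
\end{equation}

\emph{Averaging.} Let $s=\Pr[d\le g]=1-2^{-g}$. Conditioning on $d$ and $w$
says only that the bids agree before position $d$ and (if $d\le k$) have
prescribed bits there. Thus $p$ has a $0$ at position $d$, and each of its
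other bits is fair. Hence
\begin{equation}\label{eq:zeros}
\E[z]=\frac{g+s}{2}.
\end{equation}
The last $k-g$ bits of $x_1$ are all $1$ with probability $2^{g-k}$. Given
this, bidder $2$ wins exactly when he has the strictly larger $g$-bit prefix,
which has probability $s/2$. By Obs.~\ref{obs:count},
\[
\PAR=1+\frac{g+s}{2}-2^{g-k}\cdot\frac s2,
\]
and substituting $s=1-2^{-g}$ gives the stated formula.
\end{proof}

\subsection{Subjective Privacy PARs}

The subjective ratios require no further counting.

\begin{thm}[The average-case PARs with respect to each bidder]\label{thm:subj}
For $0\le g\le k$ and the uniform distribution, \BBA{} has
\begin{align*}
\PAR^1&=\frac{g+5}{4}-\frac1{2^{g+2}}-\frac1{2^{k-g+1}}-\frac{g-2}{2^{k+2}},\\
\PAR^2&=\frac{g+5}{4}-\frac1{2^{g+2}}+\frac{g}{2^{k+2}}.
\end{align*}
\end{thm}

\begin{proof}
If bidder $i$ wins, then his bid and the outcome determine $x$, so $t_i=1$. If
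he loses, then his bid is part of the outcome, so $t_i=t$. In particular,
$t_1+t_2=t+1$, and
\begin{equation}\label{eq:sum}
\PAR^1+\PAR^2=\PAR+1.
\end{equation}
Because $B$ cannot occur when bidder $2$ loses, (\ref{eq:count}) gives
$t_2=1+z\cdot\one[x_1\ge x_2]$. Exchanging the bids leaves $z$ unchanged, so
\[
\PAR^2=1+\frac{\E[z]+\E\bigl[z\cdot\one[x_1=x_2]\bigr]}{2}
      =1+\frac{g+1-2^{-g}}{4}+\frac{g}{2^{k+2}}.
\]
Here we used~(\ref{eq:zeros}) and the fact that a tie has probability $2^{-k}$
and leaves every bit of $p$ fair. This is the formula for $\PAR^2$. The formula
for $\PAR^1$ follows from~(\ref{eq:sum}) and Thm.~\ref{thm:main}.
\end{proof}

Because $\PAR^2-\PAR^1=(2^g+g-1)/2^{k+1}\ge0$, we obtain the following.

\begin{cor}[The average-case subjective PAR]
For $0\le g\le k$ and the uniform distribution, the average-case subjective PAR
of \BBA{} is $\frac{g+5}{4}-\frac1{2^{g+2}}+\frac{g}{2^{k+2}}$.
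\end{cor}

Table~\ref{tab:spa} lists these values together with the two extreme cases.

\begin{table}[htp]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|}
\hline
 & Objective PAR & Subjective PAR\\ \hline
English ($g=0$) & $1$ & $1$\\ \hline
General $g$ & $1+\frac g2+\frac{(1-2^{-g})(1-2^{g-k})}{2}$
 & $\frac{g+5}{4}-\frac1{2^{g+2}}+\frac g{2^{k+2}}$\\ \hline
Bisection ($g=k$) & $\frac k2+1$ & $\frac{k+5}{4}+\frac{k-1}{2^{k+2}}$\\ \hline
\end{tabular}
\caption{Average-case PARs of bounded-bisection auctions with two uniform bids}
\label{tab:spa}
\end{table}

\section{The Millionaires Problem: Bounds on PARs}\label{sec:mp}

\subsection{Problem Specification}

\begin{definition}[\MP]\mbox{}\\
\underline{Input:} Values $x_1,x_2\in\{0,\ldots,2^k-1\}$.\\
\underline{Output:} The winner $w$, which is $1$ if $x_1\ge x_2$ and $2$
otherwise.
\end{definition}

In round $j=1,\ldots,k$ of the \BP, both parties announce their $j$th bits.
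They stop as soon as these differ.

\subsection{Subjective Privacy PARs}

The worst-case bound is proved in~\cite[Thm.~4.1]{FJS} by following a protocol
on the input $(0,0)$ and then distinguishing three cases. We keep that choice
of input and avoid the cases by multiplying the two parties' ratios.

\begin{thm}[A worst-case lower bound]\label{thm:worst}
Every deterministic protocol for \MP{} has worst-case subjective PAR at least
$2^{k/2}$.
\end{thm}

\begin{proof}
The tile containing $(0,0)$ is a rectangle that contains no $(0,y)$ with $y>0$,
so it has the form $A\times\{0\}$. Let $m=\max A$. At the input $(m,0)$, the
ratio with respect to $1$ is $m+1$, and the ratio with respect to $2$ is
$2^k/|A|\ge 2^k/(m+1)$. Their product is at least $2^k$, so one of them is at
least $2^{k/2}$.
\end{proof}

The average-case result is obtained in~\cite[Thm.~4.2]{FJS} by rearranging the
tiles into those of the auction. We can instead count directly.

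\begin{thm}[The average-case subjective PAR of the bisection protocol]
Under the uniform distribution, the \BP{} for \MP{} has
$\PAR^1=\PAR^2=\frac k2+1$.
\end{thm}

\begin{proof}
Define $d$ as before, and fix $x_i$ and $w$. There is one transcript for each
attainable value of $d$. Call a bit of $x_i$ \emph{usable} if it is $1$ and
$w=i$, or if it is $0$ and $w\ne i$. A value $d\le k$ is attainable if and only
if bit $d$ is usable, and a tie is attainable if and only if $w=1$. Thus
$t_i=u+\one[w=1]$, where $u$ is the number of usable bits.

Now let $x$ be uniform, and condition on $d$ and $w$. Bit $d$ of $x_i$ is usable
(if $d\le k$), and every other bit is usable with probability $\frac12$.
Because $\Pr[d\le k]=1-2^{-k}$, Obs.~\ref{obs:count} gives
\[
\PAR^i=\E[u]+\Pr[w=1]=\frac{k+1-2^{-k}}{2}+\frac{1+2^{-k}}{2}=\frac k2+1.
\qedhere
\]
\end{proof}

\section{Discussion and Future Directions}\label{sec:disc}

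\subsection{Interpreting the Formula}

The proof of Thm.~\ref{thm:main} accounts for each term of the answer. Every
outcome needs one transcript, and $g$ fair bits add $g/2$ more on average. The
forced zero at which the bids separate adds $s/2$. Finally, we subtract
$2^{g-k}s/2$ because bidder $2$ cannot win the English phase at its highest
price.

\subsection{Open Questions}

\begin{itemize}
\item Identity~(\ref{eq:count}) holds for each input separately, but
Obs.~\ref{obs:count} and the averaging step use uniformity. Our argument
therefore does not address the conjecture in~\cite{FJS} about arbitrary
distributions. For which other distributions is there an equally simple exact
formula?

\item With three or more bidders, an outcome leaves several bids undetermined.
It would be interesting to know whether the exact PAR can still be found by
averaging one bit at a time.
\end{itemize}

\end{document}
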